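# Minimax Rates for Fuzzy Mode-Seeking at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurately the fuzzy mode-seeking memberships of Bonis and Oudot can be estimated from $n$ sample points. These memberships are the probabilities that a diffusion at temperature $\beta$ reaches each cluster core first. For densities of smoothness $s\ge3$ in dimension $d\ge2$, we prove a lower bound that holds for every estimator and lets $\beta$ decrease arbitrarily with $n$. On the flat torus, a single plug-in estimator attains this bound at all temperatures, up to logarithmic factors. The optimal error is not monotone in $\beta$. At a fixed temperature it is exactly of order $(\log n/n)^{s/(2s+d)}$. Cooling improves it to $n^{-(s+1)/(2s+d)}$, up to logarithms, at an explicit temperature of order $1/\log n$ set by the smallest prominence of a cluster. Further cooling makes it worse, and no estimator is consistent once $\beta\le n^{-2(s-1)/(2s+d)}$.

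## 1 Introduction

Mode-seeking groups data points according to the peak of the density $f$ that they reach by gradient ascent. Such a partition says little about the interfaces between clusters. To describe them, Chen, Genovese and Wasserman [7] used the probability that a random walk on the data reaches a given mode first. Random walks tend to forget their starting point before finding a single vertex [13]. Bonis and Oudot [2] therefore replaced each mode by a *cluster core*, computed with the ToMATo algorithm [6]. Their population memberships are the hitting probabilities of the cores by the diffusion

$$dY_t=\tfrac1\beta\nabla\log f(Y_t)\,dt+dB_t. \tag{1}$$

Their main theorem states that a graph algorithm estimates these memberships consistently, uniformly on compact sets, when the temperature $\beta$ is fixed. It gives no rate, and they leave the choice of $\beta$ open.

In this work, we ask how far such a theorem can be improved by any algorithm. There are two obstructions. The cores are level sets of $f$, so they are as hard to locate as $f$ is to estimate. Cooling reduces their influence exponentially. On the other hand, cooling narrows the interfaces, which become sensitive to small perturbations of $f$ near its saddle points. We quantify both obstructions around every generic density, and we show on the torus that there are no others. Peaks below the prominence threshold are allowed, although they can trap the diffusion for an exponentially long time.

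The closest earlier results keep the temperature fixed and do not involve estimated cores. For $\beta=1$ and a given labelled region, Calder, Slepčev and Thorpe [4] bound the uniform error of graph harmonic functions by $n^{-1/(d+4)}$, up to logarithms. Sule, Evans and Cameron [15] bound the error of graph approximations to hitting probabilities when the sets and the potential are known. Minimax rates are known for the eigenfunctions of weighted Laplacians. Following García Trillos, Li and Venkatraman [9], Chaubet and Divol [5] obtained the rate $n^{-(s+1)/(2s+d)}$ in $L^q$ for $d\ge3$. We borrow their idea of measuring the density error in a norm of order $-1$. For hard clustering, the displacement of the cluster boundaries is controlled by the error on $\nabla f$ [8], which corresponds to the exponent $(s-1)/(2s+d)$. Minimax rates for level sets in Hausdorff distance are studied in [14]. To our knowledge, no minimax lower bound was known for the memberships, and no optimal rate was known as a function of the temperature.

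## 2 The Memberships and the Estimator

We work on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, $d\ge2$, so that the tails of the density play no role. The lower bound is transferred to $\mathbb R^d$ at the end of Section 5.3. Throughout, $\|\cdot\|$ is the supremum norm.

Let $f$ be a positive density and $V=\log f$. Let $\sigma(x,y)$ be the largest $t$ such that $x$ and $y$ lie in the same connected component of $\{V\ge t\}$. A *peak* is a local maximum of $V$. The *prominence* of a peak $v$ is $V(v)-\max\sigma(v,v')$, where $v'$ ranges over the higher peaks. It is infinite for the highest peak.

Given a threshold $\tau>0$, the memberships of [2] are defined as follows.

1. Let $v_1,\dots,v_K$ be the peaks of prominence larger than $\tau$, in order of decreasing height.
2. Let $\mathcal C_i(t)$ be the component of $\{V\ge t\}$ containing $v_i$. The $i$-th core is $\mathcal C_i=\mathcal C_i(\lambda_i)$, where $\lambda_i=V(v_i)-\tau/2$.
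3. Let $\mu_i^f(x)$ be the probability that the diffusion (1) started at $x$ hits $\mathcal C_i$ before the other cores.

We want to estimate $\mu^f=(\mu^f_1,\dots,\mu^f_K)$ from i.i.d. points $X_1,\dots,X_n$ with density $f$. We assume that $f$ belongs to the Hölder space $C^s$, $s\ge3$, and we set

$$r=(\log n/n)^{1/(2s+d)}.$$

Let $\phi$ be a smooth even function, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Define

$$k_r(x)=\sum_{m\in\mathbb Z^d}\phi(rm)e^{2\pi \mathrm i\, m\cdot x},\qquad \hat f=\frac1n\sum_{j=1}^nk_r(\cdot-X_j).$$

Our estimator is $\mu^{\hat f}$. It takes an arbitrary value when this is not defined.

## 3 Temperature selection

Suppose $K\ge2$, and let

$$D(f)=\big(\text{smallest prominence among }v_1,\dots,v_K\big)-\tau/2 .$$

The optimal error will turn out to be

$$\rho(\beta,f)=\min\{1,\rho_1+\rho_2\},\qquad \rho_1=r^se^{-2D(f)/\beta},\qquad \rho_2=\frac{r^{s+1}}{\sqrt\beta\,(\beta+r^2)}.$$

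The term $\rho_1$ comes from the cores and $\rho_2$ from the interfaces. Up to logarithms, they balance at

$$\beta^*=\frac{2(2s+d)D(f)}{\log n}.$$

This gives five regimes. The first and last rows are exact up to constants, and the others up to powers of $\log n$.

| Temperature | Optimal error |
|---|---|
| $\beta$ fixed | $(\log n/n)^{s/(2s+d)}$ |
| $\beta=\theta\beta^*$, with $\theta\ge1$ fixed | $n^{-(s+1/\theta)/(2s+d)}$ |
| $n^{-2/(2s+d)}\le\beta\le\beta^*$ | $n^{-(s+1)/(2s+d)}\beta^{-3/2}$ |
| $n^{-2(s-1)/(2s+d)}\le\beta\le n^{-2/(2s+d)}$ | $n^{-(s-1)/(2s+d)}\beta^{-1/2}$ |
| $\beta\le n^{-2(s-1)/(2s+d)}$ | $1$ |

At temperature $\beta^*$, the memberships can thus be estimated polynomially faster than the density that defines them. No temperature does better by more than a logarithmic factor. The target itself changes with $\beta$, so this identifies the memberships that can be estimated best. It does not decide which ones suit a given application.

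## 4 Minimax guarantees

We call *saddle* a critical point whose Hessian has exactly one positive eigenvalue. Fix $\beta_0>0$ and a positive density $f_0\in C^s$ satisfying the following conditions:

- $f_0$ is a Morse function with distinct critical values;
- the two ascending gradient trajectories leaving each saddle end at peaks;
- $K\ge2$, no prominence equals $\tau$, and no $\lambda_i$ is a critical value of $V_0=\log f_0$.

The second condition holds for Morse–Smale functions. Apart from requiring $K\ge2$, the third excludes only finitely many values of $\tau$. For a sufficiently small fixed $\delta>0$, consider the classes of densities

$$\mathcal F=\{f:\|f-f_0\|_{C^s}\le\delta\},\qquad \mathcal F_n=\{f\in\mathcal F:\|f-f_0\|\le1/\log n\}.$$

Set $\ell=1+\min(1/\beta,\log n)$. The positive constants $c,C,A$, and the meaning of "$n$ large", depend only on $f_0,s,d,\tau,\delta,\beta_0$.

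**Theorem 1.** *For $n$ large, every $\beta\in(0,\beta_0]$ and every estimator $\hat\mu$,*

$$\sup_{f\in\mathcal F_n}\mathbb P_f\Big(\|\hat\mu-\mu^f\|\ge c\,\ell^{-A}\rho(\beta,f_0)\Big)\ge\frac14 .$$

*If $\beta\le n^{-2(s-1)/(2s+d)}$, the same holds with $c$ in place of $c\,\ell^{-A}\rho(\beta,f_0)$.*

**Theorem 2.** *For $n$ large and every $f\in\mathcal F$, with probability at least $1-1/n$,*

$$\|\mu^{\hat f}-\mu^f\|\le C\ell^A\rho(\beta,f)\qquad\text{simultaneously for all }\beta\in(0,\beta_0].$$

The two bounds match because $\rho(\beta,f)\asymp\rho(\beta,f_0)$ on $\mathcal F_n$. Indeed, $|D(f)-D(f_0)|\le C/\log n$ there, and $\rho_1\le\rho_2$ when $\beta\le c/\log n$.

The slow rate at fixed temperature is not confined to the boundaries of the cores. It is present at every point where the clustering is fuzzy.

**Proposition 3.** *Fix $\beta$, $i$ and $x$ with $0<\mu_i^{f_0}(x)<1$. There is $c'>0$ such that, for all sufficiently large $n$, every estimator of $\mu^f_i(x)$ has error at least $c'n^{-s/(2s+d)}$ with probability at least $1/4$ under some $f\in\mathcal F_n$.*

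## 5 Proofs

### 5.1 Background on the diffusion

Put $\varepsilon=\beta/2$ and $a=e^{V/\varepsilon}$. The process $Z_t=Y_{\beta t}$ has generator

$$L=\varepsilon\Delta+\nabla V\cdot\nabla=\varepsilon a^{-1}\operatorname{div}(a\nabla\,\cdot).$$

Let $P_t$ be its semigroup on the whole torus, and let $\mathcal E(g)=\int a|\nabla g|^2$. The membership $\mu_j$ solves $L\mu_j=0$ in $\Omega=\mathbb T\setminus\bigcup_i\mathcal C_i$ and equals $\delta_{ij}$ on $\mathcal C_i$. It minimizes $\mathcal E$ among functions with these values on the cores. We write $w_i=1-\mu_i$.

Our estimates are uniform over the class $\mathcal G$ of densities with $\|f-f_0\|_{C^2}\le\delta_0$ and $\|f\|_{C^3}\le M$. The constant $M$ is fixed in Lemma 9, independently of $\delta_0$. We decrease $\delta_0$ finitely many times, and finally take $\delta\le\min(1,\delta_0/2)$, so that $\mathcal F\subset\mathcal G$. The constants $c,C,A$ may change from line to line.

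For small $\delta_0$, the critical points of $f\in\mathcal G$ correspond to those of $f_0$ and are uniformly nondegenerate. The same peaks are retained, and $|D(f)-D(f')|\le2\|V-V'\|$ for $f,f'\in\mathcal G$. There is $\gamma_0\in(0,\tau/4)$ such that $|\nabla V|\ge c$ wherever $|V-\lambda_i|\le2\gamma_0$. In particular, the cores have uniformly $C^3$ boundaries.

Let $\sigma_i=\max_{j\ne i}\sigma(v_i,v_j)$. Then

$$\min_i(\lambda_i-\sigma_i)=D>\tau/2. \tag{2}$$

Indeed, $V(v_i)-\sigma(v_i,v_j)$ is at least the prominence of the lower of the two peaks. Conversely, the least prominent $v_i$ merges into a component whose highest peak is more prominent, and is therefore some $v_j$.

Fix $\kappa_1=\gamma_0/\beta_0$ and a small $\kappa>0$ with $2\kappa\|\nabla V\|<\kappa_1$ on $\mathcal G$. After rescaling space by $\varepsilon$, the equation $Lu=0$ has a drift bounded in $C^2$. Hence the Harnack inequality and the Schauder estimates [10] hold at scale $\varepsilon$ with uniform constants. In particular,

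$$|\nabla^k\mu_j(x)|\le C\varepsilon^{-k}\operatorname*{osc}_{B(x,\kappa\varepsilon)}\mu_j \tag{3}$$

for $k=1,2$ and $x\in\overline\Omega$, and also for $k=3$ if $B(x,\kappa\varepsilon)\subset\Omega$.

Basins always refer to the gradient flow of $V_0$. We use the following standard description of a saddle $z$ of $V_0$.

**(S)** In a small neighborhood of $z$, the set $\{V_0\ge V_0(z)\}\setminus\{z\}$ consists of two cones. Each cone contains the beginning of one ascending trajectory, and lies in the basin of the peak where this trajectory ends.

The cones are given by the Morse lemma. Their points are not on the stable manifold of $z$. Trajectories started in a cone close to $z$ therefore leave a fixed neighborhood of $z$ close to the ascending trajectory, and (S) follows because basins are open.

### 5.2 Memberships near cores and peaks

The first two lemmas are uniform versions of the capacity bounds used in metastability theory [3]. Let $\langle g\rangle_x$ be the mean of $g$ over $B(x,\kappa\varepsilon)$.

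**Lemma 4.** *For $g\in H^1(\mathbb T)$, we have $|\langle g\rangle_x-\langle g\rangle_y|^2\le C\varepsilon^{-A}e^{-\sigma(x,y)/\varepsilon}\mathcal E(g)$.*

*Proof.* Tile $\mathbb T$ by $O(\varepsilon^{-d})$ closed cubes of side comparable to $\varepsilon$. The cubes meeting the component of $\{V\ge\sigma(x,y)\}$ that contains $x$ and $y$ have a connected union. So there is a polygonal path from $x$ to $y$, of length $O(\varepsilon^{1-d})$, along which $V\ge\sigma(x,y)-C\varepsilon$. At each point $p$ of this path,

$$|\nabla_p\langle g\rangle_p|^2\le\langle|\nabla g|^2\rangle_p\le C\varepsilon^{-d}e^{-\sigma(x,y)/\varepsilon}\mathcal E(g).$$

Integrating along the path gives the result. ∎

**Lemma 5.** *Let $f\in\mathcal G$.*

1. *If $\lambda_i-\gamma_0\le t\le\lambda_i$, then $w_i\le C\varepsilon^{-A}e^{-(t-\sigma_i)/\varepsilon}$ on $\mathcal C_i(t)$.*
2. *For all $i,j$, we have $|\nabla\mu_j|+|\nabla^2\mu_j|\le C\varepsilon^{-A}e^{-D/\varepsilon}$ on $\mathcal C_i(\lambda_i-\kappa_1\varepsilon)\cap\overline\Omega$.*
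3. *There are $i$ and $y_0\in\partial\mathcal C_i$ with $|\nabla\mu_i(y_0)|\ge c\varepsilon^Ae^{-D/\varepsilon}$.*

*Proof.* The component of $\{V>\sigma_i\}$ containing $v_i$ meets no other core. Take the test function equal to $\min\{1,(V-\sigma_i)/(\kappa_1\varepsilon)\}$ on this component and to $0$ elsewhere. It gives

$$\mathcal E(w_i)=\mathcal E(\mu_i)\le C\varepsilon^{-2}e^{\sigma_i/\varepsilon}.$$

For the first claim, we may assume $t\le\lambda_i-\kappa_1\varepsilon$, at the cost of a constant factor. By the maximum principle, it suffices to bound $m=w_i(x)$ for $x\in\partial\mathcal C_i(t)$. Let $g=\min(w_i,m)$. The function $g-mw_i$ vanishes on the cores, so it is $\mathcal E$-orthogonal to $w_i$. This gives $\mathcal E(g)=m\,\mathcal E(w_i)$.

Since $B(x,2\kappa\varepsilon)\subset\Omega$, the Harnack inequality gives $\langle g\rangle_x\ge cm$, while $\langle g\rangle_{v_i}=0$. Lemma 4 yields $m^2\le C\varepsilon^{-A}e^{-t/\varepsilon}m\,\mathcal E(w_i)$, which proves the first claim.

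The second claim follows from the first with $t=\lambda_i-2\kappa_1\varepsilon$, using (2), (3) and $|\mu_j-\delta_{ij}|\le w_i$.

For the third, choose $i,j$ with $\lambda_i-\sigma(v_i,v_j)=D$. Green's formula and Lemma 4 give

$$e^{\lambda_i/\varepsilon}\int_{\partial\mathcal C_i}|\nabla\mu_i|=\mathcal E(\mu_i)\ge c\varepsilon^Ae^{\sigma(v_i,v_j)/\varepsilon}.$$

The area of $\partial\mathcal C_i$ is bounded, so the claim follows. ∎

The next lemma takes care of the peaks that lie outside the cores.

**Lemma 6.** *Every peak $v$ of $f_0$ has a label $i(v)\in\{1,\dots,K\}$ with the following property. For each compact subset $S$ of the basin of $v$, if $\delta_0$ is small enough, then $w_{i(v)}\le Ce^{-c/\varepsilon}$ on $S$ for all $f\in\mathcal G$. The constants may depend on $S$. The peaks in the $i$-th core of $f_0$ have label $i$.*

*Proof.* We may assume that $\varepsilon$ is small. It suffices to prove the bound on a fixed ball around $v$. Indeed, the gradient flow carries $S$ into the concentric ball of half the radius in a fixed time. It stays at a positive distance from the cores not containing $v$, since cores are invariant under the flow. By Gronwall's lemma and the Gaussian tail bound, for small $\delta_0$ the process $Z$ follows this flow to any prescribed accuracy, with probability at least $1-Ce^{-c/\varepsilon}$. The Markov property then transfers the bound to $S$.

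For peaks inside a core, the bound is given by Lemma 5. Let $v$ be a peak outside the cores. Its prominence is $V_0(v)-V_0(z)<\tau$ for some saddle $z=z_v$, and distinct peaks have distinct saddles. At $z$, two components $U\ni v$ and $U'$ of $\{V_0>V_0(z)\}$ meet. All the peaks in $U$ have prominence less than $\tau$. A core meeting $\overline U$ would either lie in $U$ or contain $v$, so $\overline U$ meets no core.

Let $\pi(v)\in U'$ be the end of the ascending trajectory from $z$ into $U'$. We claim that if $\pi(v)$ has label $i$, then so does $v$.

By (S), there is an open neighborhood $O$ of $\overline U$ such that $\partial O\cap\{V_0\ge V_0(z)\}$ lies in the basin of $\pi(v)$. We choose it so that $\overline O$ avoids the cores and $\pi(v)$. By compactness, for some $\gamma>0$, the set

$$S=\partial O\cap\{V_0\ge V_0(z)-3\gamma\}$$

also lies in this basin. Let $\theta=Ce^{-c/\varepsilon}$ bound $w_i$ on $S$, and put $g=(w_i-\theta)_+$.

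Let $\chi$ be a fixed Lipschitz cutoff, equal to $0$ where $V_0\le V_0(z)-3\gamma$ and to $1$ where $V_0\ge V_0(z)-2\gamma$. Then $\chi g$ vanishes on $\partial O$. Take $\delta_0$ so small that $\|V-V_0\|\le\gamma/2$ and $\overline O\subset\Omega$. Testing $Lw_i=0$ against $\chi^2g\mathbf 1_O$ gives

$$\mathcal E(\chi g\mathbf 1_O)=\int_Oa\,g^2|\nabla\chi|^2\le Ce^{(V_0(z)-3\gamma/2)/\varepsilon}.$$

For $x$ near $v$, we have $\sigma(x,\pi(v))\ge V_0(z)-\gamma/2$. Lemma 4 thus gives $\langle g\rangle_x^2\le C\varepsilon^{-A}e^{-\gamma/\varepsilon}$. By the Harnack inequality, $w_i(x)\le C(\theta+\langle g\rangle_x)$, which proves the claim.

Finally, $\pi$ has no cycle. Otherwise, take the peak $v$ of the cycle for which $V_0(z_v)$ is lowest. The rest of the cycle connects $\pi(v)$ to $v$ strictly above this level, contradicting $U\ne U'$. Iterating $\pi$ therefore leads to a peak inside a core, and every peak receives a label. ∎

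### 5.3 Proof of Theorem 1

We say that an error $\vartheta$ is *unavoidable* if every estimator has error at least $\vartheta$ with probability at least $1/4$ under some $f\in\mathcal F_n$. In this subsection, quantities without a superscript refer to $f_0$.

We use Le Cam's method [16]. Let $\varphi$ be smooth, of integral zero, and supported in the unit ball. For $h\le r$ and points $y_1,\dots,y_N$ at mutual distance at least $2h$, set

$$f_k=f_0+\alpha h^s\varphi\big((\cdot-y_k)/h\big). \tag{4}$$

These densities lie in $\mathcal F_n$ when the constant $\alpha$ is small and $n$ is large. The perturbations have disjoint supports, so

$$\chi^2\Big(\frac1N\sum_{k=1}^Nf_k^{\otimes n},\,f_0^{\otimes n}\Big)\le\frac{\exp(C\alpha^2nh^{2s+d})-1}{N}. \tag{5}$$

If (5) is at most $1$, the total variation distance is at most $1/2$. If also $\|\mu^{f_k}-\mu^{f_0}\|\ge2\vartheta$ for every $k\ge1$, then $\vartheta$ is unavoidable.

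**Proposition 7 (cores).** *If $\varepsilon\ge(\log n)^{-2}$, the error $c\varepsilon^A\rho_1$ is unavoidable.*

*Proof.* Take $i$ and $y_0$ from Lemma 5, and let $\nu$ be the outer normal of $\mathcal C_i$. The vector $\nabla w_i(y_0)$ is a positive multiple of $\nu(y_0)$. The last two claims of that lemma give a constant $A'$ such that

$$w_i(y+t\nu(y))\ge c\,t\,\varepsilon^Ae^{-D/\varepsilon} \tag{6}$$

whenever $y\in\partial\mathcal C_i$, $|y-y_0|\le c\varepsilon^{A'}$ and $0\le t\le c\varepsilon^{A'}$.

Since $d\ge2$ and $\varepsilon\ge(\log n)^{-2}$, this patch of the boundary contains $N=\lceil r^{-1/2}\rceil$ points $y_k$ at mutual distance at least $2r$. Use (4) with $h=r$ and $\varphi(0)=1$. Then (5) is at most $n^{C\alpha^2}/N\le1$ for small $\alpha$.

The peak $v_i$ and the level $\lambda_i$ are unchanged, and $f_k(y_k)=e^{\lambda_i}+\alpha r^s$. Moreover, $f_k$ increases along the inner normal from $y_k$ until this normal reaches the connected set $\mathcal C_i(\lambda_i+c)$, on which $f_k=f_0$. Hence $y_k$ belongs to the $i$-th core of $f_k$. Since $f_k$ is Lipschitz, so does $x_k=y_k+cr^s\nu(y_k)$.

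Thus $\mu_i^{f_k}(x_k)=1$, whereas (6) gives $\mu_i^{f_0}(x_k)\le1-c\varepsilon^A\rho_1$. ∎

**Proposition 8 (interfaces).** *Let $h=n^{-1/(2s+d)}$. If $\varepsilon$ is below a small constant, the error*

$$c\min\Big\{1,\frac{h^{s+1}}{\sqrt\varepsilon\,(\varepsilon+h^2)}\Big\}$$

*is unavoidable.*

*Proof.* We first find a point where a membership has slope of order $\varepsilon^{-1/2}$.

There is a saddle $z$ whose ascending trajectories end at peaks with different labels $i\ne j$. Otherwise, by descending induction on the level, all peaks in a component of a superlevel set would share a label, contradicting $K\ge2$. This saddle is outside the cores, since they are invariant under the flow.

Take Morse coordinates in which $V_0=V_0(z)+\xi_1^2-|\xi'|^2$, with the label $i$ on the side $\xi_1>0$. For a small constant $\xi_0$ and a large constant $R$, let

$$E=\{0<\xi_1<\xi_0,\ V_0>V_0(z)+R\varepsilon\},\qquad H=\exp\Big(\frac R2-\frac{V_0-V_0(z)}{2\varepsilon}\Big).$$

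On $E$ we have $|\nabla V_0|^2\ge cR\varepsilon$, so

$$LH=-\Big(\frac{\Delta V_0}2+\frac{|\nabla V_0|^2}{4\varepsilon}\Big)H\le0.$$

On the part of $\partial E$ where $\xi_1=\xi_0$, (S) and Lemma 6 give $w_i\le Ce^{-c/\varepsilon}$. On the rest of $\partial E$, we have $H=1$. Hence $w_i\le H+Ce^{-c/\varepsilon}$ on $E$.

In particular, $\mu_i\ge3/4$ at $\xi=(\sqrt{(R+4)\varepsilon},0)$. The same argument for $j$ gives $\mu_i\le1/4$ at the opposite point. So there is $x_0$ with

$$|x_0-z|\le C\sqrt\varepsilon,\qquad|\nabla\mu_i(x_0)|\ge c\varepsilon^{-1/2}.$$

Within distance $O(\sqrt\varepsilon)$ of $z$, we have $|\nabla V_0|\le C\sqrt\varepsilon$. Interior Schauder estimates at scale $\sqrt\varepsilon$ then give $|\nabla\mu_i|\le C\varepsilon^{-1/2}$ and $|\nabla^2\mu_i|\le C\varepsilon^{-1}$ there. Let $\mathbf e$ be the direction of $\nabla\mu_i(x_0)$. For a small constant $c_1$, it follows that $\mathbf e\cdot\nabla\mu_i\ge c\varepsilon^{-1/2}$ on $B(x_0,c_1\sqrt\varepsilon)$.

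We now perturb the density at $x_0$. Use (4) with $N=1$, $y_1=x_0$ and $\varphi(y)=(\mathbf e\cdot y)\chi(|y|)$, where $\chi$ is a cutoff equal to $1$ on $[0,1/2]$. Then (5) is at most $1$ for small $\alpha$.

Let $W=\log(f_1/f_0)$ and $\varrho=\min(h/2,c_1\sqrt\varepsilon)$. On the ball $B=B(x_0,\varrho)$,

$$\nabla W=\alpha h^{s-1}\big(\mathbf e/f_1+O(h)\big).$$

Let $L_1=L+\nabla W\cdot\nabla$ be the generator for $f_1$. Put $\zeta=\mu_i^{f_0}-\mu_i^{f_1}$ and $G=h^{s-1}\varepsilon^{-1/2}$. Then

$$L_1\zeta=\nabla W\cdot\nabla\mu_i\ge cG\quad\text{on }B.$$

Let $m=\sup_B|\zeta|>0$. The function $\zeta-3m|x-x_0|^2/\varrho^2$ is at least $-m$ at $x_0$ and at most $-2m$ on $\partial B$. It therefore has an interior maximum, where its image under $L_1$ is nonpositive. This gives

$$cG\le Cm\Big(\frac\varepsilon{\varrho^2}+\frac{\sqrt\varepsilon+h^{s-1}}\varrho\Big)\le Cm\Big(1+\frac\varepsilon{h^2}+G\Big).$$

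Hence $m\ge c\min\{1,G/(1+\varepsilon/h^2)\}$, which is the stated error. ∎

To conclude, we distinguish two cases, which will also serve for Theorem 2. Note that $\rho_2\ge cr^{s+1}$ at all temperatures.

- **(a)** If $e^{-D/\varepsilon}\ge\sqrt r$, then $1/\varepsilon\le C\ell\le C\log n$, and $\rho_2\sqrt{\log n}\le\rho_1$ for $n$ large.
- **(b)** Otherwise, $\varepsilon\le C/\log n$ and $\log n\le C\ell$.

In case (a), Proposition 7 proves the theorem. In case (b), Proposition 8 makes the error $c\min(1,\rho_2)/\sqrt{\log n}$ unavoidable. The term $\rho_1$ is then covered by Proposition 7 if $\varepsilon\ge(\log n)^{-2}$, and it is smaller than $\rho_2$ otherwise. The last statement of the theorem is Proposition 8 with $\beta\le h^{2(s-1)}$. ∎

**The Euclidean case.** Let $f_0$ be a positive $C^s$ density on $\mathbb R^d$ that tends to $0$ at infinity, has finitely many critical points and satisfies the conditions of Section 4. Assume that (1) is recurrent for $\beta\le\beta_0$. Then Theorem 1 holds with the error measured on any compact neighborhood of the cores and saddles, and with alternatives equal to $f_0$ outside this neighborhood.

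Indeed, Lemma 4 is only applied within a fixed compact superlevel set, and the only other global step is the use of the energy in Lemma 5. That proof applies to the diffusion reflected in a large ball, with constants independent of the radius. By recurrence, the reflected memberships converge to the true ones as the radius grows. By the second claim of the lemma, their gradients converge uniformly on the boundaries of the cores. All three claims therefore pass to the limit, and the rest of the proof is unchanged.

### 5.4 Proof of Proposition 3

Use (4) with $N=1$, $y_1=v_i$, $h=n^{-1/(2s+d)}$ and $\varphi(0)=1$. This raises $\lambda_i$ by some $t\asymp h^s$. The $i$-th core shrinks to $\mathcal C_i(\lambda_i+t)$. The other cores, and the drift outside the new core, are unchanged.

Write $w=1-\mu_i^{f_0}$ and $w'=1-\mu_i^{f_1}$. Let $\mathrm{hm}_x$ be the law of the first point at which the diffusion hits the cores of $f_0$. The strong Markov property gives $w'\ge w$ and

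$$w'(x)-w(x)=\int_{\partial\mathcal C_i}w'\,d\,\mathrm{hm}_x .$$

Since $w(x)<1$, some component $\Sigma$ of $\partial\mathcal C_i$ has $\mathrm{hm}_x(\Sigma)>0$. Since $w(x)>0$, the function $w$ is positive on the component of $\Omega$ containing $x$, which is adjacent to $\Sigma$. So $w'\ge w\ge c$ on a fixed shell lying just outside $\Sigma$.

The complements of the sets $\mathcal C_i(\lambda_i+t)$ satisfy a uniform interior ball condition. The barrier in Hopf's lemma [10] therefore gives

$$w'\ge c\operatorname{dist}\big(\cdot,\mathcal C_i(\lambda_i+t)\big)\ge ct\quad\text{on }\Sigma.$$

Hence $w'(x)-w(x)\ge ch^s$, and (5) concludes the proof. ∎

### 5.5 Stability at high temperature

We first record the accuracy of the density estimator.

**Lemma 9.** *Let $f\in\mathcal F$ and $n$ be large. With probability at least $1-1/n$, we have $\hat f\in\mathcal G$, and $W=\log(\hat f/f)$ satisfies $\|W\|\le Cr^s$ and $\|\nabla W\|\le Cr^{s-1}$. Moreover, $W=\operatorname{div}\Psi+\psi$ with $\Psi\in C^3$ and*

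$$\|\Psi\|+\|\psi\|+\max_{i,j}\|\partial_i\Psi_j-\partial_j\Psi_i\|\le\eta:=Cr^{s+1}\sqrt{\log n}.$$

*Proof.* Let $\mathcal D$ be a partial derivative of order $j\in\{0,1,2,3\}$, or a component of $\nabla\Delta^{-1}$, in which case we set $j=-1$. Here $\Delta^{-1}$ sends constants to $0$.

The bias satisfies $\|\mathcal D(k_r*f-f)\|\le Cr^{s-j}$. For $j\ge0$, this is the usual bound for a kernel with vanishing moments. For $j=-1$, write $f-k_r*f$ as the sum over $l\ge0$ of the blocks $(k_{2^{-l-1}r}-k_{2^{-l}r})*f$. Each block has norm at most $C(2^{-l}r)^s$. Its frequencies are comparable to $2^l/r$, so $\mathcal D$ gains a factor $C2^{-l}r$ on it.

The Fourier series of $k_r$ gives

$$\|\mathcal Dk_r\|\le Cr^{-j-d},\qquad\int|\mathcal Dk_r|^2\le Cr^{-2j-d},$$

with an extra factor $\log n$ in the second bound when $j=-1$ and $d=2$. Apply Bernstein's inequality on a grid of polynomial size, using that the Lipschitz constant of $\mathcal Dk_r$ is polynomial in $n$. With probability at least $1-1/n$, we obtain $\|\mathcal D(\hat f-f)\|\le Cr^{s-j}$ for all these $\mathcal D$, with an extra factor $\sqrt{\log n}$ in the exceptional case.

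These constants do not depend on $\delta\le1$. The cases $0\le j\le3$ therefore fix $M$, and they give $\hat f\in\mathcal G$ and the bounds on $W$ and $\nabla W$.

Finally, let $\Phi=\nabla\Delta^{-1}(\hat f-f)$ and $\Psi=\Phi/f$. The last claim holds because $\Phi$ is a gradient and $W=(\operatorname{div}\Phi)/f+O(r^{2s})$. ∎

From now on we work on this event, and hats denote the objects associated with $\hat f$.

The coefficient $a$ has exponentially large contrast, so the usual elliptic estimates would lose exponential factors. The next lemma avoids this loss. It is a continuous form of the fact that a battery in a resistor network creates no potential difference larger than its own voltage. The proof uses Stampacchia's truncation method.

**Lemma 10.** *Let $\Omega'\subset\mathbb T$ be an open set whose complement has nonempty interior. If $\zeta\in H^1_0(\Omega')$ solves $\operatorname{div}(a\nabla\zeta)=\operatorname{div}(aF)$, then $\|\zeta\|\le C\varepsilon^{1-d}\|F\|$.*

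*Proof.* By linearity, it suffices to prove $\|\zeta\|\le C\varepsilon\|F\|$ when $F$ is supported in one cube $J$ of the tiling of Lemma 4. Extend $\zeta$ by zero. For $t\in\mathbb R$, test the equation against $(\zeta-t)_+-(-t)_+$ and apply the Cauchy–Schwarz inequality:

$$\int_{\{\zeta>t\}}a|\nabla\zeta|^2\le\int_{J\cap\{\zeta>t\}}a|F|^2. \tag{7}$$

Let $m(t)=|J\cap\{\zeta>t\}|$. The weight $a$ varies by a bounded factor on $J$, so (7) gives $\int_{J\cap\{\zeta>t\}}|\nabla\zeta|\le C\|F\|m(t)$.

Let $t_0$ be a median of $\zeta$ on $J$. For $t\ge t_0$, the Hölder and Sobolev–Poincaré inequalities on $J$ give

$$I(t):=\int_J(\zeta-t)_+\le C\|F\|\,m(t)^{1+1/d}.$$

Since $I'=-m$, the function $I^{1/(d+1)}$ decreases at rate at least $c\|F\|^{-d/(d+1)}$ until it vanishes. Also $I(t_0)\le C\|F\|\varepsilon^{d+1}$. Hence $\zeta\le t_1:=t_0+C\varepsilon\|F\|$ on $J$.

By (7), the function $(\zeta-t_1)_+$ is then constant on $\mathbb T$, and therefore zero. Applying the same argument to $-\zeta$, we get $|\zeta-t_0|\le C\varepsilon\|F\|$ on all of $\mathbb T$. Since $\zeta$ vanishes outside $\Omega'$, the result follows. ∎

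**Proposition 11.** *If $\varepsilon\ge(\log n)^{-2}$, then $\|\mu^{\hat f}-\mu^f\|\le C\varepsilon^{-A}(\rho_1+\eta)$.*

*Proof.* Let $u$ and $\hat u$ be corresponding components of $\mu^f$ and $\mu^{\hat f}$. Put $\omega=\|W\|=o(\varepsilon)$. Since $|\hat\lambda_i-\lambda_i|\le\omega$,

$$\hat{\mathcal C}_i\subset\mathcal C_i(\lambda_i-2\omega)\subset\hat{\mathcal C}_i(\hat\lambda_i-4\omega).$$

Every point of the middle set is thus within distance $C\omega$ of both $\mathcal C_i$ and $\hat{\mathcal C}_i$. Let $\Omega'=\mathbb T\setminus\bigcup_i\mathcal C_i(\lambda_i-2\omega)$. Applying the second claim of Lemma 5 to both densities, and using $|\hat D-D|\le2\omega$, we get

$$|\hat u-u|\le C\varepsilon^{-A}\rho_1\quad\text{outside }\Omega'. \tag{8}$$

In $\Omega'$, put $Q=\nabla u$. By (3), $|Q|+|\nabla Q|\le C\varepsilon^{-2}$. The equations for $u$ and $\hat u$ give

$$\operatorname{div}\big(\hat a\nabla(\hat u-u)\big)=-\operatorname{div}\big(\hat a(1-e^{-W/\varepsilon})Q\big),\qquad 1-e^{-W/\varepsilon}=\frac W\varepsilon+O\Big(\frac\eta{\varepsilon^2}\Big).$$

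As with the flux correctors of homogenization [11], introduce the antisymmetric matrix $S_{ij}=Q_i\Psi_j-Q_j\Psi_i$. Summing over $j$,

$$\partial_i(\Psi\cdot Q)+\partial_jS_{ij}=Q_i\operatorname{div}\Psi+Q_j(\partial_i\Psi_j-\partial_j\Psi_i)+O(|\Psi||\nabla Q|).$$

By Lemma 9 and $|\nabla\hat a|\le C\hat a/\varepsilon$, it follows that

$$\hat aWQ_i=\hat a\,\partial_i(\Psi\cdot Q)+\partial_j(\hat aS_{ij})+\hat a\,O(\varepsilon^{-A}\eta).$$

The middle term has zero divergence, by antisymmetry. Therefore $\zeta=\hat u-u+\varepsilon^{-1}\Psi\cdot Q$ solves

$$\operatorname{div}(\hat a\nabla\zeta)=\operatorname{div}(\hat aF)\quad\text{in }\Omega',\qquad\|F\|\le C\varepsilon^{-A}\eta .$$

By (8), the boundary values of $\zeta$ are at most $C\varepsilon^{-A}(\rho_1+\eta)$ in absolute value. The maximum principle gives the same bound for their $\hat L$-harmonic extension. Lemma 10 bounds the difference between $\zeta$ and this extension. ∎

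### 5.6 Stability at low temperature

When $\varepsilon$ is polynomially small, we can no longer afford to lose powers of $\varepsilon$. We use instead the smoothing of the diffusion at scale $\sqrt\varepsilon$. Write $|g|_k=\sum_{j\le k}\varepsilon^{j/2}\|\nabla^jg\|$.

**Lemma 12.** *For $f\in\mathcal G$ and $0<t\le1$,*

$$|P_tg|_{k+1}\le Ct^{-1/2}|g|_k\quad(k=0,1,2),$$

$$\|P_t\partial_jg\|\le C(\varepsilon t)^{-1/2}\|g\|,\qquad\|P_t\partial_j\partial_kg\|\le C(\varepsilon t)^{-1}\|g\|.$$

*Proof.* By approximation, we may assume that $V$ and $g$ are smooth. After rescaling space by $\sqrt\varepsilon$, the generator is $\Delta+b\cdot\nabla$ with $\|\nabla b\|+\|\nabla^2b\|\le C$. The standard gradient bounds under a bound on $\nabla b$ [1] are

$$\|\nabla P_tg\|\le Ct^{-1/2}\|g\|,\qquad\|\nabla P_tg\|\le C\|\nabla g\|.$$

They give the case $k=0$. Differentiating the evolution equation gives

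$$\partial_jP_tg=P_t\partial_jg+\int_0^tP_{t-t'}\big(\partial_jb\cdot\nabla P_{t'}g\big)\,dt'. \tag{9}$$

Applying $\nabla$ to (9) proves the case $k=1$. Applying $\nabla^2$ and using the case $k=1$ proves the case $k=2$, since $\int_0^t(t-t')^{-1/2}t'^{-1/2}dt'=\pi$.

Solving (9) for $P_t\partial_jg$ gives $\|P_t\partial_jg\|\le Ct^{-1/2}\|g\|$. For the last bound, put $G_{t'}=P_{t'}\partial_kg$, so that $\|G_{t'}\|\le Ct'^{-1/2}\|g\|$. Use (9) at time $t/2$ for the function $\partial_kg$, and apply $P_{t/2}$:

$$P_t\partial_j\partial_kg=P_{t/2}\partial_jG_{t/2}-\int_0^{t/2}P_{t-t'}\big(\operatorname{div}(G_{t'}\partial_jb)-G_{t'}\operatorname{div}\partial_jb\big)\,dt'.$$

The first term is at most $Ct^{-1}\|g\|$ and the integral is at most $C\|g\|$. Scaling back finishes the proof. ∎

The next lemma is a uniform version of the logarithmic escape time from an unstable equilibrium [12].

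**Lemma 13.** *Let $\mathcal N$ be a fixed neighborhood of the peaks of $f_0$, and let $\delta_0$ and $\varepsilon$ be small. For every $f\in\mathcal G$ and $x\in\mathbb T$, there is $t\le T:=C\log(1/\varepsilon)$ with $P_t\mathbf 1_{\mathcal N}(x)\ge c$.*

*Proof.* For each critical point $z$ of $V$, let $\Lambda_z=-\operatorname{arsinh}((V-V(z))/\varepsilon)$. A direct computation gives

$$L\Lambda_z\le\frac{\varepsilon|\Delta V|-\frac12|\nabla V|^2}{\sqrt{(V-V(z))^2+\varepsilon^2}}.$$

If $z$ is the critical point nearest to $x$, then $|\nabla V(x)|\ge c|x-z|$ and $|V(x)-V(z)|\le C|x-z|^2$. Hence, for a large constant $R$, the sum $\sum_zL\Lambda_z$ is at most $-c_1<0$ outside the balls $B(z,R\sqrt\varepsilon)$. It is at most $C$ everywhere.

We correct this sum near each critical point $z$ that is not a peak. Center the coordinates at $z$, with the $x_1$-axis along an eigenvector of the Hessian with eigenvalue $q>0$. The function $g=e^{-qx_1^2/(2\varepsilon)}$ satisfies

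$$Lg=\big(-q+O(|x|^3/\varepsilon)\big)g .$$

Let $\chi=\chi_0(\log|x|/\log\varepsilon)$, where $\chi_0$ is a smooth cutoff equal to $0$ below $0.4$ and to $1$ above $0.45$. The derivatives of $\chi$ are supported in $\varepsilon^{0.45}\le|x|\le\varepsilon^{0.4}$, where

$$|\nabla\chi|\le\frac C{|x|\log(1/\varepsilon)},\qquad|\nabla^2\chi|\le\frac C{|x|^2}.$$

Since $|\nabla V|\le C|x|$ and $|\nabla g|\le C\varepsilon^{-1/2}$, the function $\Gamma_z=\chi g\ge0$ satisfies $L\Gamma_z=-q\Gamma_z+o(1)$ uniformly as $\varepsilon\to0$. Also $q\Gamma_z\ge c$ on $B(z,R\sqrt\varepsilon)$.

For a large constant $C_2$, the function $\Lambda=\sum\Lambda_z+C_2\sum\Gamma_z$ therefore satisfies

$$L\Lambda\le-c_1/2+C\mathbf 1_{\mathcal N},\qquad\operatorname{osc}\Lambda\le C\log(1/\varepsilon).$$

If $T\ge4\operatorname{osc}\Lambda/c_1$, Dynkin's formula gives $\int_0^TP_t\mathbf 1_{\mathcal N}(x)\,dt\ge cT$. ∎

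**Proposition 14.** *If $1/n\le\varepsilon\le(\log n)^{-2}$, then $\|\mu^{\hat f}-\mu^f\|\le C(\log n)^{3/2}\rho_2$.*

*Proof.* Let $u$ and $\hat u$ be corresponding components of the memberships. We first remove the boundary conditions.

By Lemmas 5 and 6, the cores of $f_0$ and its peaks outside the cores have fixed disjoint open neighborhoods $O_k$ with the following property. On $O_k$, both $u$ and $\hat u$ are within $Ce^{-c/\varepsilon}$ of the same constant $b_k\in\{0,1\}$.

Choose fixed smooth cutoffs $\chi_k$, compactly supported in $O_k$ and equal to $1$ near the corresponding core or peak. For small $\delta_0$, the set $\mathcal N=\bigcup_k\{\chi_k=1\}$ contains a neighborhood of the cores of both $f$ and $\hat f$. Set

$$U=u+\sum_k\chi_k(b_k-u),$$

and define $\hat U$ from $\hat u$ in the same way. Then $\|U-u\|+\|\hat U-\hat u\|\le Ce^{-c/\varepsilon}$. The function $U$ is $C^3$ on the whole torus, and

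$$LU=\sum_k\big((b_k-u)L\chi_k-2\varepsilon\nabla\chi_k\cdot\nabla u\big).$$

By (3), $|LU|_2\le Ce^{-c/\varepsilon}$, and the same holds for $\hat L\hat U$. Since $U=P_1U-\int_0^1P_tLU\,dt$, Lemma 12 yields

$$\|\nabla^kU\|\le C\varepsilon^{-k/2},\qquad k\le3. \tag{10}$$

The difference $\zeta=\hat U-U$ vanishes on $\mathcal N$ and satisfies

$$\hat L\zeta=-g+O(e^{-c/\varepsilon}),\qquad g=\nabla W\cdot\nabla U.$$

Evaluate the identity $\zeta=\hat P_t\zeta-\int_0^t\hat P_{t'}\hat L\zeta\,dt'$ at a maximum point of $|\zeta|$, with $t$ given by Lemma 13. At this point $|\hat P_t\zeta|\le(1-c)\|\zeta\|$, so

$$\|\zeta\|\le C\int_0^T\|\hat P_tg\|\,dt+CTe^{-c/\varepsilon},\qquad T\le C\log n. \tag{11}$$

We bound the integrand in two ways. First, Lemma 9 and (10) give

$$\|\hat P_tg\|\le\|g\|\le Cr^{s-1}\varepsilon^{-1/2}. \tag{12}$$

Second, substitute $W=\operatorname{div}\Psi+\psi$. Summing over repeated indices,

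$$g=\partial_j\partial_k(\Psi_k\partial_jU)+\partial_j\big(\psi\,\partial_jU-\Psi_k\partial_k\partial_jU-\Psi_j\Delta U\big)+\big(\Psi\cdot\nabla\Delta U-\psi\Delta U\big).$$

By (10), the three expressions in parentheses are bounded by $C\eta\varepsilon^{-1/2}$, $C\eta\varepsilon^{-1}$ and $C\eta\varepsilon^{-3/2}$ respectively. Lemma 12, together with the contraction property for $t\ge1$, gives

$$\|\hat P_tg\|\le\frac{C\eta\,\varepsilon^{-3/2}}{\min(t,1)}. \tag{13}$$

If $\varepsilon\le r^2$, use (12) on all of $[0,T]$. The integral in (11) is then at most $Cr^{s-1}\varepsilon^{-1/2}\log n$.

If $\varepsilon>r^2$, use (12) for $t\le r^2/\varepsilon$ and (13) afterwards. The integral is then at most $C\eta\varepsilon^{-3/2}\log n$.

In both cases it is at most $C(\log n)^{3/2}\rho_2$. The terms $e^{-c/\varepsilon}\le e^{-c(\log n)^2}$ are negligible, since $\rho_2\ge cr^{s+1}$. ∎

### 5.7 Proof of Theorem 2

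The event of Lemma 9 does not depend on $\beta$. On this event, consider the two cases of Section 5.3, now with $D=D(f)$. Recall that $\eta\le C\rho_2\sqrt{\log n}$.

In case (a), Proposition 11 bounds the error by $C\ell^A\rho_1$.

In case (b), powers of $\log n$ are absorbed by $\ell^A$. Proposition 11 covers $\varepsilon\ge(\log n)^{-2}$, and Proposition 14 covers $1/n\le\varepsilon\le(\log n)^{-2}$. If $\varepsilon<1/n$, then $\rho_2\ge1$.

Since the error never exceeds $1$, the theorem follows. ∎

## 6 Conclusion

We have determined the best possible accuracy for fuzzy mode-seeking memberships as a function of the sample size and the temperature. The cluster cores are the statistical bottleneck above $\beta^*$, and the interfaces are the bottleneck below it. Our estimator solves a differential equation, and we do not know whether a random walk on the data points can attain the same rates. The exact logarithmic factors at low temperature, smoothness below $3$, and the effect of unknown tails on the upper bound in $\mathbb R^d$ also remain open.
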